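# A non-monotone self-adaptive trust region method with optimal first-order complexity for every concave modulus of continuity of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-monotone self-adaptive trust region method of [1] is known to satisfy $\liminf\|g_k\|=0$ when the objective is twice continuously differentiable and the level set and the model matrices are bounded. We keep its acceptance test and radius update, and supply a rule for choosing the model matrices as multiples of the identity. Under the same assumptions on the objective, the gradients then tend to zero, and $\|g_k\|\le\varepsilon$ is reached after $O(\varepsilon^{-2}\sqrt{\omega(R)})$ evaluations. Here $\omega$ is any concave modulus of continuity of the Hessian, and $R\,\omega(R)=\varepsilon$. The method uses no momentum and no problem constants. For small $\varepsilon$, we prove a matching lower bound for deterministic first-order methods in unrestricted dimension.

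## 1. INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is twice continuously differentiable and may be nonconvex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains its trial step $d_k$ from
$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\Delta_k.\tag{1.2}$$

Self-adaptive methods compute the radius from information about $f$; see Sartenaer [2]. Non-monotone methods, following Grippo et al. [3] and Zhang and Hager [4], compare the trial value with a reference value that may exceed $f_k$. Gu and Mo [5] use
$$D_0=f_0,\qquad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{1.3}$$
The paper [1] joins (1.3) to a radius update due to Cui et al., and its Theorem 3.7 states that $\liminf\|g_k\|=0$. For trust region methods with bounded $B_k$, the standard guarantees are $\|g_k\|\to0$ and an $O(\varepsilon^{-2})$ iteration bound; see Rieussec and Bastin [6]. For ordinary steepest descent the exponent 2 is sharp [7].

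Momentum methods do better when the Hessian is regular. For a Lipschitz Hessian, Carmon et al. [8] obtained $O(\varepsilon^{-7/4}\log\varepsilon^{-1})$, and Li and Lin [9] removed the logarithm. Marumo and Takeda [10] obtained $O(\varepsilon^{-(4+3\nu)/(2+2\nu)})$ for a $\nu$-Hölder Hessian, without knowledge of $\nu$. In the Lipschitz case, Zhou [12] raised the lower bound $\Omega(\varepsilon^{-12/7})$ of [11] to $\Omega(\varepsilon^{-7/4})$.

On quadratics, Chebyshev step sizes give acceleration without momentum. Their stable orderings were studied by Lebedev and Finogenov [13] and by Agarwal, Goel and Zhang [14]. In 2026, He and Jiang [15] reached $O(\varepsilon^{-7/4})$ on nonconvex functions by step sizes alone, and Liu, Zeng and Zhang [16] did so up to a logarithmic factor. Both assume a Lipschitz Hessian. Step size acceleration with unknown smoothness constants is studied in [17].

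The hypotheses of [1] give only a continuous Hessian, and our purpose is to determine the complexity in that generality. Let $F=f_0-\inf f$, let $\Lambda$ bound the Hessian, and let $\omega$ be a concave modulus of continuity for it, as in (H) below. Define $R_\varepsilon$ and $\omega_\varepsilon$ by
$$R_\varepsilon\,\omega(R_\varepsilon)=\varepsilon,\qquad \omega_\varepsilon=\omega(R_\varepsilon).\tag{1.4}$$
With our scalar matrices $B_k$, the method of [1] needs, for small $\varepsilon$,
$$O\big(F\sqrt{\Lambda\omega_\varepsilon}\;\varepsilon^{-2}\big)\tag{1.5}$$
evaluations. We also show that no deterministic first-order method has a dimension-free bound of smaller order.

For Lipschitz Hessians, (1.5) is the known rate. To our knowledge it is new for methods without momentum when $0<\nu<1$, and new among all first-order methods for moduli weaker than every Hölder modulus. The lower bound shows in addition that the exponents of [10] are optimal.

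Section 2 describes the algorithm. Section 3 proves global convergence and the two complexity bounds. Section 4 concludes.

## 2. Algorithm

We first construct a sequence of step multipliers that does not depend on $f$. A *word* is a finite sequence of positive numbers, and juxtaposition means concatenation. In connection with words, $N,M,n,m,l$ denote powers of two. Let $\langle x\rangle$ be the largest power of two not exceeding $\max\{1,x\}$.

For $\mu\ge1$ put $\mu_\pm=2\mu\pm2\sqrt{\mu^2-\mu}$, so that $1<\mu_-\le2\le\mu_+$. Define
$$T(1,\mu)=(\mu),\qquad T(2M,\mu)=T(M,\mu_-)\,T(M,\mu_+).$$
This is the reversed fractal Chebyshev ordering of [13, 14].

Let $\kappa\le2^{-10}$ be the positive absolute constant fixed in Lemma 3.4. We define words $Y_N$ recursively, together with the *ramps*
$$U_n=Y_1Y_2Y_4\cdots Y_{n/2},\qquad V_n=Y_{n/2}\cdots Y_4Y_2Y_1,$$
where $U_1$ and $V_1$ are empty. Given $N$, let $(h_1,\dots,h_{3N})$ consist of three copies of $T(N,1)$. Put $n_0=\langle N/32\rangle$ and, for $1\le j\le 3N$,
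$$M_j=\gcd(j,N),\qquad n_j=\big\langle\kappa M_j(M_j/N)^{1/8}\big\rangle.$$
Then set
$$S_j=V_{n_j}\,(h_j)\,U_{n_j}V_{n_j},\qquad Y_N=V_{n_0}\,S_1S_2\cdots S_{3N}\,V_{n_0}.\tag{2.1}$$
Only words $Y_l$ with $l\le N/64$ occur on the right, and $Y_1=(1,1,1)$. The multipliers are
$$(a_1,a_2,\dots)=Y_1Y_2Y_4Y_8\cdots.\tag{2.2}$$

Doubling the horizon is suggested in [14], and shorter sequences are inserted around long steps in [15]. The ramps in (2.1) are designed to cost only a constant factor in length while tolerating Hessian variations that have no regularity at all.

The ratio is $r_k=\dfrac{D_k-f(x_k+d_k)}{q_k(0)-q_k(d_k)}$.

**Algorithm 2.1**

**Step 1.** Choose $x_0$, $\Delta_0\ge\|g_0\|$, $0<c_0<c_1<1$, $0<c_2<1$ and $\varepsilon\ge0$. Put $\theta=c_2(1-c_0)/64$ and $\sigma=\theta/16$. Set $B_0=I$, $L=1$, $i=1$, $\bar g=g_0$, $k=0$.

**Step 2.** If $\|g_k\|\le\varepsilon$, stop.

**Step 3.** Solve (1.2). Its solution is $d_k=-t_kg_k$ with $t_k=\min\{a_i/L,\ \Delta_k/\|g_k\|\}$. Compute $r_k$.

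**Step 4.** If $r_k<c_0$, replace $\Delta_k$ by $c_2\Delta_k$ and return to Step 3.

**Step 5.** Set $x_{k+1}=x_k+d_k$ and check the following conditions:

- (a) $t_k<a_i/L$;
- (b) $\|g_{k+1}\|<\|\bar g\|/2$;
- (c) $a_i$ ends one of the factors displayed in (2.2), and $\|g_{k+1}-\bar g\|>\theta\|\bar g\|$;
- (d) $t_k<1/L$ or $\|g_{k+1}-g_k\|>\sigma L\|d_k\|$.

If (d) holds, double $L$. If any of (a)–(d) holds, *restart* by setting $i=1$ and $\bar g=g_{k+1}$. Otherwise increase $i$ by one. Put $B_{k+1}=(L/a_i)I$.

**Step 6.** With $c_3=\|d_k\|^2/(d_k^TB_{k+1}d_k)$, set
$$\Delta_{k+1}=\begin{cases}\max\{c_3\|g_{k+1}\|,\,4\|d_k\|\},& r_k\ge c_1,\\ c_3\|g_{k+1}\|,&\text{otherwise.}\end{cases}$$
Increase $k$ by one and go to Step 2.

**Remark.** The only addition to the method of [1] is the choice of $B_k$. Step 6 gives $c_3=a_i/L$, so the first trial of every iteration has $t_k=a_i/L$. We call an iteration *full* if this trial is accepted. The iterations between consecutive restarts form a *run*. The monotone choice $\eta_k=0$ is allowed.

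## 3. Global convergence

We use the following assumption.

**(H)** The function $f\in C^2(\mathbb R^n)$ is bounded below. There is a convex set $\Omega$, containing $x+(y-x)/c_2$ whenever $f(x),f(y)\le f_0$, on which
$$\|\nabla^2f(x)\|\le\Lambda,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|).$$
Here $\Lambda\ge1$, and $\omega$ is positive, nondecreasing and concave on $(0,\infty)$.

If the level set $\{f\le f_0\}$ is bounded, as assumed in [1], then (H) holds with a compact $\Omega$ and $\omega(0+)=0$. Below, $C$ denotes constants that depend only on $c_0,c_2,\eta_{\max}$.

**Lemma 3.1.** Under (H), Algorithm 2.1 is well defined, $L\le2\Lambda/\sigma$, $t_k\ge\sigma/(2\Lambda)$, and
$$\sum_k\|g_k\|\,\|d_k\|\le CF.\tag{3.1}$$
If iteration $k$ is not full, there are $t'\le\min\{a_i/L,\,t_k/c_2\}$ and $\xi\in\Omega$, with $\|\xi-x_k\|\le\|d_k\|/c_2$, such that
$$t'\,g_k^T\nabla^2f(\xi)g_k>2(1-c_0)\|g_k\|^2.\tag{3.2}$$

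**Proof.** The predicted reduction of a trial step $-tg_k$ lies between $t\|g_k\|^2/2$ and $t\|g_k\|^2$. If $D_k\ge f_k$, all small $t$ are therefore accepted, and (1.3) gives
$$f_{k+1}\le D_{k+1}\le D_k-\tfrac12c_0(1-\eta_{\max})\|g_k\|\|d_k\|.$$
By induction all iterates satisfy $f_k\le f_0$, and (3.1) follows.

The last rejected value $t'$ satisfies $f(x_k-t'g_k)>f_k-c_0t'\|g_k\|^2$. Taylor's theorem gives (3.2), so $t_k>2c_2(1-c_0)/\Lambda\ge\sigma/\Lambda$ at iterations that are not full. Consequently (d) can hold only while $L<\Lambda/\sigma$. Thus $L\le2\Lambda/\sigma$, and full iterations have $t_k\ge1/L\ge\sigma/(2\Lambda)$. ∎

In particular, the matrices $B_k$ are bounded.

For a word $P$, let $p_P(\lambda)=\prod_{a\in P}(1-a\lambda)$. All polynomial inequalities below are for $\lambda=\sin^2\varphi$ with $0\le\varphi\le\pi/2$. Put
$$W_n(\lambda)=\max\{1,n\sqrt\lambda\},\qquad\psi_n(\lambda)=\min\{1,n\sqrt\lambda\},\qquad\rho_n=p_{U_n}=p_{V_n}.$$
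Note that $W_n\le(n/m)W_m$ for $m\le n$.

**Lemma 3.2.** Fix $N$ and put $M_0=N$. Then $h_j\le\min\{2M_j^2,N^2\}$. For $0\le j\le k\le3N$ and $M=\max_{j\le i\le k}M_i$,
$$\Big|\prod_{j<i\le k}(1-h_i\lambda)\Big|\le\begin{cases}1&\text{if }M=M_j,\\2W_M^3&\text{in all cases.}\end{cases}$$

**Proof.** Since $\mu_-+\mu_+=\mu_-\mu_+=4\mu$, induction shows that $T(m,\mu)$ has sum $\mu m^2$ and polynomial $1-\mu\sin^2m\varphi$.

If $m$ divides $M_i$, the entries indexed by $(i-m,i]$ form a word $T(m,\mu)$. If $m=M_i$, this word is a first half or a whole copy of $T(N,1)$, so $\mu\le2$. Call such a segment *good*. Its polynomial has modulus at most 1 and its sum is at most $2M_i^2$. This proves the bound on $h_j$. If $M=M_j$, removing good segments from the right exhausts $(j,k]$, which proves the first case.

In general, let $i$ be the first index in $[j,k]$ with $M_i=M$. The product over $(i,k]$ has modulus at most 1. Starting from $j_0=j$, put $m_s=M_{j_s}$ and $j_{s+1}=j_s+m_s$ until $i$ is reached. Then $m_{s+1}\ge2m_s$.

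The segment $(j_s,j_{s+1}]$ is a word $T(m_s,\mu)$ inside a good segment of length $m_{s+1}$, so $\mu m_s^2\le2m_{s+1}^2$. Also $\sin^2m_s\varphi\le\min\{1,m_s^2\lambda\}$. Hence its polynomial has modulus at most 1 if $m_{s+1}^2\lambda\le1$, and at most $2W_{m_{s+1}}^2/W_{m_s}^2$ otherwise. If the second alternative occurs $r$ times, then $2^r\le2W_M$. Multiplying gives $2W_M^3$. ∎

**Lemma 3.3.**

(i) $Y_N$ has between $3N$ and $4N$ entries. They lie in $[1,N^2]$ and have sum at least $3N^2$.

(ii) $0\le\rho_n\le W_n^{-6}$, and $n^2\lambda\rho_n\le4(1-\rho_n)$ for $n\ge2$.

(iii) Every prefix $P$ of $Y_N$ has $|p_P|\le1$. If the next entry is $a$, then $\sqrt{a\lambda}\,|p_P|\le64\psi_N$.

**Proof.** (i) At most $3N/M$ indices have $M_j=M$, so
$$\sum_{j\ge1}(n_j-1)\le3\kappa N\sum_{M\le N}(M/N)^{1/8}\le37\kappa N.$$
By induction a ramp of index $n$ has at most $4(n-1)$ entries. So $Y_N$ has at most $3N+4(N/16+111\kappa N)\le4N$ entries. The other claims follow because $T(N,1)$ has sum $N^2$.

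(ii) Induction in (2.1) gives $0\le p_{Y_m}\le\cos^6m\varphi$. Therefore
$$0\le\rho_n\le\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^6\le W_n^{-6}.$$
The second claim is equivalent to $\rho_n\le(1+n^2\lambda/4)^{-1}$. If $n\varphi<\pi$, use $\rho_n\le\cos^2(n\varphi/2)\le(1+n^2\varphi^2/4)^{-1}$. Otherwise $n^2\lambda\ge4$, and $\rho_n\le(n^2\lambda)^{-1}$ suffices.

(iii) The polynomial $p_P$ is a product of a prefix polynomial of $(h_j)$, polynomials of complete smaller words $Y_l$, and at most one prefix polynomial of a smaller $Y_l$. Each has modulus at most 1, by Lemma 3.2 and induction. As $a\le N^2$, it remains to prove $\sqrt{a\lambda}|p_P|\le64$. If $a$ belongs to a smaller $Y_l$, this follows by induction. If $a$ is some $h_j$, then $|p_P|\le\rho_{n_0}$, and $N\sqrt\lambda\,\rho_{n_0}\le N/n_0\le64$. ∎

Now let $A$ be symmetric with spectrum in $[0,1]$. A *$\delta$-perturbation* of a word $P=(b_1,\dots,b_q)$ is a matrix
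$$\tilde P=(I-b_qA_q)\cdots(I-b_1A_1),\qquad\|A_j-A\|\le\delta.$$
The $A_j$ are otherwise arbitrary and need not be symmetric. In matrix expressions, functions of $\lambda$ are evaluated at $A$. Write $e(P)=\tilde P-p_P$, where different occurrences of a word may carry different perturbations. Then
$$e(PP')=e(P')\tilde P+p_{P'}e(P)=\tilde P'e(P)+e(P')p_P.\tag{3.3}$$

The next lemma is the main estimate.

**Lemma 3.4.** There are positive absolute constants $\kappa,C_1,C_2,\delta_0$ such that, whenever $\delta N^2\le\delta_0$:

(i) $\|e(Y_N)\|\le C_1\delta N^2$;

(ii) $\|(aA)^{1/2}e(P)\|\le C_2\delta N^2$ for every prefix $P$ of $Y_N$ with next entry $a$.

**Proof.** We use induction on $N$. The argument includes $N=1$, where all ramps are empty. Constants in $O_*(\cdot)$ may depend on $\kappa$ and $C_1$, but not on $N$, $C_2$ or $\delta_0$. We take $\delta_0\le\min\{1,1/C_1\}$ small in terms of $\kappa$ and $C_1$.

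*Step 1: ramps.* By induction, a product of matrices $\tilde Y_m$ with distinct $m<N$ has norm at most $\prod_m(1+C_1\delta m^2)\le2$. For $l\le n\le N$, telescoping gives
$$e(V_n)=\sum_{m<n}\rho_mE_m,\qquad e(U_l)=\sum_{m<l}E_m'\rho_m,\qquad\|E_m\|,\|E_m'\|\le2C_1\delta m^2.\tag{3.4}$$
Since $W_n\rho_m\le n/m$,
$$\|W_ne(V_n)\|,\ \|e(U_l)W_n\|\le2C_1\delta(n^2-1).\tag{3.5}$$
The same bound holds for $\|e(V')\|$ if $V'$ is a prefix of $V_n$ made of whole factors.

*Step 2: one word $S_j$.* Write $n=n_j$, $h=h_j$ and $H=M_j^2$. Then
$$n^2\le H,\qquad n^2-1\le\kappa^2H,\qquad|1-h\lambda|\le\min\{(2H/n^2)W_n^2,\ W_N^2\}.$$
For $l\le n$ let $Z_l=V_n(h)U_l$, and let $A'$ be the matrix used with $h$. Then
$$\begin{aligned}e(Z_l)={}&h\tilde U_l(A-A')\tilde V_n+e(U_l)(I-hA)e(V_n)\\&+e(U_l)(I-hA)\rho_n+\rho_l(I-hA)e(V_n).\end{aligned}\tag{3.6}$$
By Step 1, the four terms have norms at most $8\delta H$, $O_*(\delta^2H^2)$, $O_*(\delta H)$ and $O_*(\delta Hn/l)$, respectively. After multiplication on the left by $\psi_l$, (3.4) bounds the fourth term by
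$$\|e(V_n)\|+2C_1\delta h\sum_m\frac{l\,m^2}{\max\{l,m\}^3}=O_*(\delta H).$$

Hence, if a prefix $Z$ of $S_j$ ends just before a factor $Y_l$ of one of its three ramps,
$$\|e(Z)\|=O_*(\delta Hn/l),\qquad\|\psi_le(Z)\|=O_*(\delta H).\tag{3.7}$$
For the first ramp this is Step 1, and for the second $Z=Z_l$. For the third, write $Z=Z_nV'$ and use (3.3) with $\|e(Z_n)\|=O_*(\delta H)$ and $|p_{Z_n}|\le2H/n^2$.

Next,
$$e(S_j)=\rho_ne(Z_n)+e(V_n)e(Z_n)+e(V_n)p_{Z_n}.$$
With (3.5) and (3.6), this gives
$$\|W_ne(S_j)\|=O_*(\delta H),\tag{3.8}$$
$$\|W_N^{-2}e(S_j)W_N^{-2}\|\le(8+6C_1\kappa^2)\delta H+O_*(\delta^2H^2).\tag{3.9}$$
To see (3.9), consider the three terms that are linear in a ramp error. In each, one outer factor $W_N^{-2}$ absorbs $I-hA$, which leaves at most $2C_1\delta\kappa^2H$.

*Step 3: accumulation.* Let $K_k=S_1\cdots S_k$ and $s_{j,k}=\prod_{j<i\le k}p_{S_i}$. Then $|p_{K_k}|\le1$ and
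$$e(K_k)=\sum_{j\le k}s_{j,k}\,e(S_j)\,\tilde K_{j-1}.\tag{3.10}$$
For $j\le k$ let $M=\max_{j\le i\le k}M_i$, and let $n$ be the value of $n_i$ at a maximizing index. Then $1\le M/n\le(2/\kappa)(N/M)^{1/8}$.

If $M=M_j$, Lemma 3.2 gives $W_N|s_{j,k}|\le(N/n)W_{n_j}$. Otherwise $s_{j,k}$ contains the factor $\rho_n$, so
$$W_N|s_{j,k}|\le2W_NW_M^3\rho_n\le2(N/n)(M/n)^3.$$
In both cases (3.8) yields
$$\|W_Ns_{j,k}e(S_j)\|=O_*\big(\delta M_j^2(N/M)^{3/2}\big).$$

For fixed $k$, the indices $j$ that give a particular $M$ satisfy $\sum M_j^2\le6M^2$. Indeed, for $M<N$ they lie strictly between consecutive multiples of $2M$, and for $M=N$ we use $\sum_{j=1}^{3N}M_j^2\le6N^2$. Summing over the powers of two $M\le N$ gives
$$\sum_{j\le k}\|W_Ns_{j,k}e(S_j)\|=O_*(\delta N^2).\tag{3.11}$$
For small $\delta_0$, induction on $k$ in (3.10) now gives
$$\|\tilde K_k\|\le2,\qquad\|W_Ne(K_k)\|=O_*(\delta N^2).\tag{3.12}$$

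*Step 4: proof of (i).* By (3.11) and (3.12), replacing $\tilde K_{j-1}$ by $p_{K_{j-1}}$ in (3.10) changes the sum by $O_*(\delta^2N^4)$. Moreover $\rho_{n_0}\le64^6W_N^{-6}$ and $|s_{j,3N}|\le2W_N^3$. So (3.9) gives
$$\|\rho_{n_0}e(K_{3N})\rho_{n_0}\|\le C_0(1+C_1\kappa^2)\delta N^2+O_*(\delta^2N^4),$$
where $C_0$ is a numerical constant independent of $\kappa$ and $C_1$. By (3.5), the errors of the two outer ramps add at most $12C_1\delta(N/32)^2$. Therefore
$$\|e(Y_N)\|\le\big[C_1/64+C_0+C_0C_1\kappa^2+O_*(\delta_0)\big]\delta N^2.$$
Choose $C_1=4C_0$, then $\kappa\le2^{-10}$ with $C_0\kappa^2\le1/4$, and then $\delta_0$ small. The bracket is at most $C_1$.

*Step 5: proof of (ii).* Every word $P_0=V_{n_0}K_k$ satisfies $\|\tilde P_0\|\le4$ and $\|W_Ne(P_0)\|=O_*(\delta N^2)$, by (3.3), (3.5) and (3.12).

If $a$ is an entry $h_j$, then $P=P_0V_{n_j}$. Since $\sqrt{a\lambda}\le W_N$, (3.3) and (3.5) give the bound $O_*(\delta N^2)$.

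Otherwise $a$ lies in a factor $Y_l$ of a ramp in (2.1). Write $P=P_1P_2$, where $P_2$ is a prefix of that factor. Write also $P_1=P_0Z$, where $P_0$ is as above or empty, and $Z$ is either as in (3.7) or a prefix of $V_{n_0}$ made of whole factors.

We have $|p_Z|\le(4/\kappa)W_N$. This is clear if $Z$ contains no $h_j$. If it does, then $|p_Z|\le\max\{1,h_j\sqrt\lambda/n_j\}$ and $h_j/n_j\le4N/\kappa$. Hence (3.3), (3.7) and Step 1 give
$$\|e(P_1)\|=O_*(\delta N^3/l),\qquad\|\psi_le(P_1)\|=O_*(\delta N^2).$$
In particular $\|\tilde P_1\|\le2N/l$ for small $\delta_0$. By (3.3), the induction hypothesis and Lemma 3.3(iii),
$$\|(aA)^{1/2}e(P)\|\le C_2\delta l^2\cdot\frac{2N}l+64\|\psi_le(P_1)\|\le\Big(\frac{C_2}{32}+O_*(1)\Big)\delta N^2.$$
A sufficiently large $C_2$ completes the induction. ∎

Since $U_{2N}=U_NY_N$, Lemma 3.4 together with (3.3), (3.5) and Lemma 3.3(iii) gives, for $\delta N^2\le\delta_0$,
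$$\|e(U_{2N})\|\le C\delta N^2,\qquad\|(aA)^{1/2}e(U_NP)\|\le C\delta N^2,\tag{3.13}$$
where $P$ is any prefix of $Y_N$ with next entry $a$.

We return to the algorithm. Fix $\varepsilon>0$ and let $k_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. It is finite by Lemma 3.1. We consider only iterations $k<k_\varepsilon$, so the last run may be incomplete. The *length* of a run is the sum of its $\|d_k\|$.

**Lemma 3.5.** Assume (H). Suppose a run has $q$ iterations, length $\ell$ and initial gradient norm $G$, and its last multiplier lies in the factor $Y_N$ of (2.2). Then $N\le q\le8N$ and $q^2\le C\Lambda\ell/G$. If (d) never holds in the run, then $N^2\le3L\ell/G$.

**Proof.** Lemma 3.3(i) gives $N\le q\le8N$. If $N\ge2$, all iterations of $Y_{N/2}$ were full and had gradient norm at least $G/2$, so $\ell\ge3N^2G/(8L)$. If $N=1$, the first iteration gives $\ell\ge\sigma G/(2\Lambda)$, and it gives $\ell\ge G/L$ when (d) fails. Now use $L\le2\Lambda/\sigma$. ∎

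Call a sequence of consecutive complete runs *quiet* if (d) never holds in it and its total length is at most $\tau R_\varepsilon$. Here $\tau\in(0,c_2]$ is a small constant depending only on $c_0$ and $c_2$. As in [9], we split the gradient along the eigenspaces of a fixed Hessian.

**Lemma 3.6.** Assume (H), and let $\tau$ be sufficiently small. For every quiet sequence there is a quadratic form $Q$, with $|Q(g)|\le\|g\|^2$, that has the following property. If a run of the sequence other than the last leads from gradient $g$ to gradient $g'$, then
$$Q(g')-Q(g)\ge\theta^2\|g\|^2/8.$$

**Proof.** In this proof the constants $C$ do not depend on $\tau$. The value $L$ is constant on the sequence. Let $A=\nabla^2f(x)/L$, where $x$ is its first point, and put $\delta=\omega_\varepsilon/L$ and $b_k=Lt_k$. Averaging the Hessian along each step gives
$$g_{k+1}=(I-b_kA_k)g_k,\qquad\|A_k-A\|\le\delta,\qquad\delta\sum_kb_k\|g_k\|\le\tau\varepsilon.\tag{3.14}$$
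Write $g=u+v+w$ according to the eigenvalues of $A$ in $(-\infty,0)$, $[0,1]$ and $(1,\infty)$. Define
$$Q(g)=\|u\|^2-\|v\|^2-\|w\|^2.$$

Number the gradients of the given run $g_0,\dots,g_q$. Put $G=\|g_0\|>\varepsilon$ and $\hat G=\max\{G,\|g_q\|\}$, and let $N$ be as in Lemma 3.5. That lemma gives $\delta N^2\le3\tau$, so we may assume $\delta\le\sigma$ and $2\delta N^2\le\delta_0$. Since (d) fails in this run and in the next one,
$$\|w_k\|\le\|Ag_k\|\le2\sigma\|g_k\|\qquad(0\le k\le q).\tag{3.15}$$

*The component $u$.* By (3.14), $u_{k+1}=(I-b_kA)u_k+\zeta_k$ with $\sum\|\zeta_k\|\le\tau G$. On this subspace $I-b_kA\succeq I$, so
$$\|u_j\|\le\|u_k\|+\tau G\qquad(j\le k).\tag{3.16}$$
Let $y_k$ be one coordinate of $u_k$ in an orthonormal eigenbasis, and let $E$ be the sum of the absolute values of that coordinate of the $\zeta_k$. If $|y_0|>E$, then $y_k$ keeps its sign and $|y_q|\ge|y_0|-E$. So in every case
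$$y_0(y_q-y_0)\ge-E\,(|y_0|+|y_q-y_0|).$$
The vector of the numbers $E$ has norm at most $\tau G$. Summing over coordinates gives
$$u_0^T(u_q-u_0)\ge-3\tau\hat G^2.\tag{3.17}$$

*The component $v$.* Suppose iterations $0,\dots,k-1$ are full. For $j\le k$ put $z_j=(v_j,\ \|u_k\|+\tau G)$. By (3.15) and (3.16), $\|g_j\|\le2\|z_j\|$.

Let $\hat A$ act as $A$ on the $v$-subspace and as zero on the extra coordinate. By (3.14),
$$\|z_{j+1}-(I-b_j\hat A)z_j\|\le2\delta b_j\|z_j\|.$$
Thus $z_{j+1}=(I-b_j\hat A_j)z_j$ for a rank-one modification $\hat A_j$ of $\hat A$ with $\|\hat A_j-\hat A\|\le2\delta$, and (3.13) applies. With $\pi_k(\lambda)=\prod_{j<k}(1-b_j\lambda)$, we obtain
$$\|v_k-\pi_k(A)v_0\|\le C\tau(G+\|g_k\|)\quad\text{if a factor of (2.2) has just ended},\tag{3.18}$$
$$\|(a_{k+1}A)^{1/2}(v_k-\pi_k(A)v_0)\|\le C\tau(G+\|g_k\|)\quad\text{if }k<q.\tag{3.19}$$

The run ends because of (a), (b) or (c).

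*Case 1: (b) holds.* Since $Q(g)=2\|u\|^2-\|g\|^2$, (3.16) gives $Q(g_q)-Q(g_0)\ge(3/4-4\tau)G^2$.

*Case 2: (c) holds and (a) does not.* Here $\pi_q=\rho_{2N}\in[0,1]$, so (3.18) gives $v_q^T(v_0-v_q)\ge-C\tau\hat G^2$. With (3.15) and (3.17),
$$\begin{aligned}Q(g_q)-Q(g_0)&\ge\|u_q-u_0\|^2+\|v_q-v_0\|^2-(4\sigma^2+C\tau)\hat G^2\\&\ge\|g_q-g_0\|^2-(20\sigma^2+C\tau)\hat G^2.\end{aligned}$$
Condition (c) implies $\|g_q-g_0\|\ge\theta\hat G/2$. As $\sigma=\theta/16$, the right side is at least $\theta^2\hat G^2/8$ for small $\tau$.

*Case 3: (a) holds.* Put $k=q-1$, so that $\|g_k\|\ge G/2$. The point $\xi$ in (3.2) is within $\tau R_\varepsilon/c_2\le R_\varepsilon$ of $x$. Also $Lt'\le N^2$ and $b_k\ge c_2Lt'$. Hence
$$b_k\,g_k^TAg_k\ge c_2\big(2(1-c_0)-3\tau\big)\|g_k\|^2\ge64\theta\|g_k\|^2.\tag{3.20}$$
We claim that
$$b_k\,v_k^TAv_k\le32\theta\|g_k\|^2.\tag{3.21}$$

If $N=1$, then $b_k\le1$ and (3.15) suffices. If $N\ge2$, condition (c) failed at the end of $Y_{N/2}$, so (3.18) gives $\|(I-\rho_N(A))v_0\|\le(\theta+C\tau)G$. By Lemma 3.3,
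$$a_{k+1}\lambda\pi_k^2\le N^2\lambda\rho_N\le4(1-\rho_N).$$
Therefore
$$\|(a_{k+1}A)^{1/2}\pi_k(A)v_0\|^2\le4(\theta+C\tau)G^2\le16(\theta+C\tau)\|g_k\|^2.$$
Now (3.19) and $b_k\le a_{k+1}$ give (3.21) for small $\tau$.

Since $u_k^TAu_k\le0$, (3.20) and (3.21) imply
$$b_kw_k^TAw_k\ge32\theta\|g_k\|^2\ge b_kv_k^TAv_k.$$
Put $\beta=b_k\|Aw_k\|$. Then $\beta\ge256\|g_k\|$ by (3.15). Also $b_k\|Av_k\|\le\beta$, because
$$\|Av_k\|^2\le v_k^TAv_k\le w_k^TAw_k\le\|Aw_k\|^2.$$
As $b_k\delta\le1$, (3.14) gives
$$\|w_q\|\ge\beta-2\|g_k\|\ge\beta/2,\qquad\|v_q\|\le\beta+2\|g_k\|\le4\|w_q\|.$$
Thus $\|g_q\|\ge64G$, and (3.15) gives $Q(g_q)\ge(1-136\sigma^2)\|g_q\|^2\ge2G^2$. Since $Q(g_0)\le G^2$, the assertion follows. ∎

**Theorem 3.7.** Suppose (H) holds; in particular, it suffices that $f\in C^2$ and $\{f\le f_0\}$ is bounded. With tolerance zero, Algorithm 2.1 either stops at a stationary point or satisfies $\sum_k\|g_k\|^2\le C\Lambda F$, so that $\|g_k\|\to0$. For every $\varepsilon>0$,
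$$k_\varepsilon\le C\left(\frac{F\sqrt{\Lambda\omega_\varepsilon}}{\varepsilon^2}+\sqrt{\frac{\Lambda}{\omega_\varepsilon}}\,\log2\Lambda\right).\tag{3.22}$$
Up to that index the algorithm uses $k_\varepsilon+1$ gradients, and function values at no more than $C(k_\varepsilon+\log^22\Lambda)$ distinct points. The constant $C$ depends only on $c_0,c_2,\eta_{\max}$.

**Proof.** The first statement follows from (3.1) and $t_k\ge\sigma/(2\Lambda)$.

Let run $s$ have $q_s$ iterations, length $\ell_s$ and initial gradient norm $G_s>\varepsilon$. By (3.1), $\ell:=\sum_s\ell_s\le CF/\varepsilon$.

Divide the runs into consecutive groups. A group is closed by the first run that makes its length exceed $\tau R_\varepsilon$, or in which (d) holds, or which is the final run. Condition (d) holds at most $\log_2(2\Lambda/\sigma)$ times, so there are at most $C(\ell/R_\varepsilon+\log2\Lambda)$ groups.

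A group without its last run is quiet. So Lemma 3.6 applies to all but the last two runs of each group, and $Q$ increases along them. Among these runs, consider those with $2^{j-1}\varepsilon<G_s\le2^j\varepsilon$, where $j\ge1$. Their initial values of $Q$ lie in $[-4^j\varepsilon^2,4^j\varepsilon^2]$ and are at least $\theta^24^{j-1}\varepsilon^2/8$ apart. There are therefore at most $1+64/\theta^2$ of them. Summing over $j$ and adding the last two runs gives $\sum1/G_s\le C/\varepsilon$ within each group.

Lemma 3.5 and the Cauchy–Schwarz inequality now give
$$k_\varepsilon^2\le C\Lambda\Big(\sum_s\ell_s\Big)\Big(\sum_s\frac1{G_s}\Big)\le C\,\frac{\Lambda R_\varepsilon}{\varepsilon}\Big(\frac{\ell}{R_\varepsilon}+\log2\Lambda\Big)^2.$$
Substituting $R_\varepsilon=\varepsilon/\omega_\varepsilon$ and $\ell\le CF/\varepsilon$ proves (3.22).

Only the last iteration of a run can have more than one trial point, and it has at most $2+\log_{1/c_2}(N^2/(Lt_k))$ distinct ones. This is at most $Cq_s$ if (d) fails, and at most $C(q_s+\log2\Lambda)$ if (d) holds. Summing over the runs finishes the proof. ∎

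For $\omega(r)=Hr^\nu$ with $0<\nu\le1$, the leading term of (3.22) is
$$F\,\Lambda^{1/2}H^{1/(2+2\nu)}\,\varepsilon^{-(4+3\nu)/(2+2\nu)}.$$
If $\omega(r)=(\log r^{-1})^{-\alpha}$ near zero, with $\alpha>0$, it has order $\varepsilon^{-2}(\log\varepsilon^{-1})^{-\alpha/2}$.

We now show that this term is optimal. The proof uses a chain function of the type in [11] and the resisting-oracle argument used there. Zhou [12] treated the Lipschitz case with a chain of blocks.

**Theorem 3.8.** There is an absolute constant $c>0$ with the following property. Let $\omega$ be positive, nondecreasing and concave, and suppose $\omega_\varepsilon\le\Lambda$ and $cF\omega_\varepsilon\ge\varepsilon^2$. For every deterministic method that uses function values and gradients, there are a dimension $n$ and a function $f\in C^2(\mathbb R^n)$ such that:

- $f$ has bounded level sets and $f(0)-\inf f\le F$;
- $\nabla^2f$ is bounded by $\Lambda$ and has modulus $\omega$ on $\mathbb R^n$;
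- the first $\lceil cF\sqrt{\Lambda\omega_\varepsilon}/\varepsilon^2\rceil$ query points all have $\|\nabla f\|>\varepsilon$.

**Proof.** Notation is local to this proof. Fix a $C^2$ function $\chi\ge0$ with bounded first and second derivatives such that $\chi(0)=0$, $\chi\ge1$ on $(-\infty,-\frac12]\cup[\frac14,\frac12]$, and $\chi=0$ on $[1,\infty)$.

Take integers $J\ge1$ and $K\ge2$. For $z=(z_0,\dots,z_{KJ})$, put $y_j=z_j$ if $J$ divides $j$, and $y_j=\sqrt J\,z_j$ otherwise. Write $s_i=y_{iJ}$ and $s_{-1}=1$. Define
$$\Phi(z)=\tfrac12(1-y_0)^2+\frac J2\sum_{j=1}^{KJ}(y_{j-1}-y_j)^2+\sum_{i=0}^K\int_{s_i}^\infty\chi.$$
This function is nonnegative and coercive. If $z_j=0$ for all $j\ge k$, then $\partial_j\Phi(z)=0$ for all $j>k$.

*The gradient is large when $s_{K-1}=s_K=0$.* Suppose instead that $\|\nabla\Phi(z)\|\le1/300$. Put $e_0=1-y_0$, $e_j=J(y_{j-1}-y_j)$ and $v_i=s_{i-1}-s_i$.

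For $i\ge1$, $v_i$ is the mean of the $e_j$ with $(i-1)J<j\le iJ$. If $J$ does not divide $j$, then $e_{j+1}-e_j=\partial_j\Phi/\sqrt J$. So each $e_j$ is within $\|\nabla\Phi\|$ of the mean of its block. Since $\partial_{iJ}\Phi=e_{iJ+1}-e_{iJ}-\chi(s_i)$ and $v_0=e_0$,
$$v_i\le v_{i+1}-\chi(s_i)+\tfrac1{100}\qquad(0\le i<K).\tag{3.23}$$

Let $i$ be the largest index with $s_{i-1}\ge\frac12$, so that $v_i>0$. Let $m\ge i$ be the first index with $v_{m+1}\le0$; it exists because $v_K=0$. By (3.23), $\chi(s_m)<1$. Hence $s_m>-\frac12$ and $\sum_{i<j\le m}v_j=s_i-s_m<1$.

Write $v^+=\max\{v,0\}$. For $i<j\le m$, (3.23) gives
$$v_j^2-(v_{j+1}^+)^2\le2v_j(v_j-v_{j+1}^+)\le v_j/50.$$
Summing gives $(v_{i+1}^+)^2\le1/50$, so (3.23) yields $0<v_i<\frac14-\chi(s_i)$. But then $s_i\in(\frac14,\frac12)$ and $\chi(s_i)\ge1$, a contradiction.

*Hiding the coordinates.* Let $n=2KJ+2$, and let $O$ have orthonormal columns $o_0,\dots,o_{KJ}\in\mathbb R^n$. Put
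$$\Psi(x)=\Phi(O^Tx)+\tfrac12\|x-OO^Tx\|^2.$$
Choose $o_k$ after query number $k$ (counting from 0), orthogonal to all earlier columns and to all queries made so far. The value and gradient at that query depend only on $o_0,\dots,o_k$, so all answers are consistent with the final $\Psi$. Queries $0,\dots,(K-1)J$ have $s_{K-1}=s_K=0$, and hence $\|\nabla\Psi\|>1/300$.

*Scaling.* The function $\Psi$ is nonnegative and coercive. For an absolute constant $C_3\ge1$,
$$\Psi(0)\le C_3K,\qquad\|\nabla^2\Psi\|\le C_3J^2,\qquad\|\nabla^2\Psi(x)-\nabla^2\Psi(x')\|\le C_3\min\{1,\|x-x'\|\}.$$
Take
$$r=300C_3R_\varepsilon,\qquad f(x)=300\,\varepsilon r\,\Psi(x/r),\qquad J=\Big\lfloor\sqrt{\Lambda/\omega_\varepsilon}\Big\rfloor,\qquad K=\Big\lfloor\frac{F\omega_\varepsilon}{(300C_3\varepsilon)^2}\Big\rfloor.$$
Then $f(0)-\inf f\le F$ and $\|\nabla^2f\|\le\Lambda$. At distance $t$, the Hessians differ by at most $\omega_\varepsilon\min\{1,t/R_\varepsilon\}\le\omega(t)$, by concavity and monotonicity. The first $(K-1)J+1$ queries have $\|\nabla f\|>\varepsilon$. For small $c$, we have $K\ge2$ and $(K-1)J\ge cF\sqrt{\Lambda\omega_\varepsilon}/\varepsilon^2$. ∎

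Since $F\omega_\varepsilon/\varepsilon^2=F/(\varepsilon R_\varepsilon)\to\infty$ as $\varepsilon\to0$, the logarithmic terms in Theorem 3.7 are of lower order. For all small $\varepsilon$ with $\omega_\varepsilon\le\Lambda$, the two theorems therefore agree up to a factor depending only on $c_0,c_2,\eta_{\max}$.

## 4. CONCLUSIONS

With the scalar model matrices of Section 2, the method of [1] attains the optimal dimension-free complexity of deterministic first-order methods, of order $F\sqrt{\Lambda\omega_\varepsilon}\,\varepsilon^{-2}$ for small $\varepsilon$. It does so for every concave modulus of continuity of a bounded Hessian, without knowing the modulus or the bound. The result concerns this choice of $B_k$ and is not claimed for arbitrary bounded matrices. The constants in the proof are very large, and we make no claim about practical efficiency.

## REFERENCES

1. The source paper, on a non-monotone self-adaptive trust region method for unconstrained optimization; Algorithm 2.1 and Theorem 3.7.
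2. A. Sartenaer, Automatic determination of an initial trust region in nonlinear programming, SIAM J. Sci. Comput. 18 (1997).
3. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986).
4. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004).
5. N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, Comput. Math. Appl. 55 (2008).
6. J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I, arXiv:2606.30202.
7. C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010).
8. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, ICML 2017.
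9. H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, J. Mach. Learn. Res. 24 (2023).
10. N. Marumo, A. Takeda, Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians, arXiv:2303.01073.
11. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: first-order methods, Math. Program. 185 (2021).
12. D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438.
13. V. I. Lebedev, S. A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11 (1971).
14. N. Agarwal, S. Goel, C. Zhang, Acceleration via fractal learning rate schedules, arXiv:2103.01338.
15. C. He, X. Jiang, Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence, arXiv:2611.31917.
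16. Y. Liu, Z. Zeng, J. Zhang, Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization, arXiv:2611.33931.
17. Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.
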